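\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\dist}{\operatorname{dist}}
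\newcommand{\mone}{m_{\mathrm{one}}}\newcommand{\mall}{m_{\mathrm{all}}}

\title{No Sensing Matrix Can Replace Truncation: Sharp Thresholds for\\ Spectral Initialization with Sparse and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral initialization for compressive phase retrieval maximizes a weighted quadratic form over the prior. With truncated weights it needs $O(K)$ Gaussian measurements, where $K=k\log(Lr)$ for an $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$. We ask whether a well-designed sensing matrix can make the truncation unnecessary, and show that it cannot. With untruncated amplitude weights, the threshold for worst-case generative priors is $(2\sqrt\pi+o(1))K\sqrt{\log K}$ measurements for a fixed signal, and $(\sqrt{16\pi/27}+o(1))K^{3/2}$ for all signals simultaneously. Gaussian matrices attain both thresholds, and no matrix improves either leading constant, even if it is tailored to the prior. For intensity weights the thresholds are $2K\log K$ and $K^2/2$. For $s$-sparse signals, Gaussian matrices have the same thresholds with $K=s\log(n/s)$, but they are no longer optimal: with amplitude weights, the best matrix needs $\Theta(s^{3/2}\log(n/s))$ rows for uniform recovery. With truncation, $O(K)$ measurements suffice uniformly under both priors.
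\end{abstract}

\section{Introduction}

We study real phase retrieval, in which a signal $\bx\in\R^n$ is to be estimated from the magnitudes
\begin{equation}\label{eq:model}
y_i=|\langle\ba_i,\bx\rangle|,\qquad i=1,\dots,m.
\end{equation}
The vectors $\ba_i^T$ are the rows of a sensing matrix $\bA$. In the compressive setting, the direction of $\bx$ is known to lie in a set $\X$ of unit vectors, given by sparsity or by a generative model \cite{bora}. The estimators below are invariant to the scale of $\bx$, so we take $\bx\in\X$.

Iterative algorithms for this problem need a good starting point. Liu, Ghosh and Scarlett \cite{lgs} obtained one from a near-optimal number of Gaussian measurements, by maximizing $\bw^T\bV\bw$ over $\bw\in\X$ with
\begin{equation}\label{eq:trunc}
\bV=\frac1m\sum_{i=1}^m y_i\ba_i\ba_i^T\,\mathbf 1_{\{l\lambda<y_i<u\lambda\}},\qquad \lambda=\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^m y_i .
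\end{equation}
They also experimented with the case $q=1$ of the untruncated estimator
\begin{equation}\label{eq:est}
\hat\bx\in\arg\max_{\bw\in\X}\ \bw^T\tilde\bV\bw,\qquad \tilde\bV=\frac1m\sum_{i=1}^m y_i^q\,\ba_i\ba_i^T .
\end{equation}
The case $q=2$ gives the classical spectral matrix of \cite{njs,cls}. Remark~2 of \cite{lgs} explains that their analysis relies on the truncation, and suggests that it may matter more for uniform recovery, where one matrix must serve all signals.

That reliance comes from the tails of Gaussian measurements. One might therefore hope to keep the simpler estimator \eqref{eq:est}, which has no tuning parameters, and change the measurements instead. The rows could be bounded, correlated, of unequal lengths, or chosen with knowledge of $\X$.

\medskip\noindent
\underline{Key question}: \emph{How many measurements does the untruncated estimator need with the best possible sensing matrix?}
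\medskip

We answer this for $q\in\{1,2\}$, with exact leading constants in the generative case.

\subsection{Related Work}

\textbf{Spectral initialization without a prior:} The method was introduced for phase retrieval in \cite{njs}, and $O(n\log n)$ Gaussian measurements suffice when $q=2$ \cite{cls}. Chen and Cand\`es \cite{cc} observed that the row with the largest observation spoils the leading eigenvector when $m\ll n\log n$, and introduced truncation as a remedy. Their observation is the starting point of our fixed-signal lower bounds. The window in \eqref{eq:trunc} comes from \cite{zhang}. Sharp thresholds for bounded weights and Gaussian matrices, with $m$ proportional to $n$, are given in \cite{luli,mm,lal}.

\textbf{Sparse and generative priors:} Besides \cite{lgs}, upper bounds for constrained spectral estimators appear in \cite{tan,lwl}. In particular, \cite{lwl} obtains the fixed-signal rate $\sqrt{(k\log L)(\log m)/m}$. Uniform guarantees for other nonlinear generative problems are developed in \cite{csnl}, and \cite{cm} gives an efficient uniform algorithm for sparse phase retrieval from $\tilde O(s^3)$ Gaussian measurements. For other decoders, designed matrices are known to help: they allow efficient recovery from $O(s\log(n/s))$ measurements \cite{br,ivw}. We know of no earlier sharp threshold for \eqref{eq:est} under these priors, or of lower bounds showing that truncation is needed for arbitrary matrices.

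\textbf{Geometric tools:} Embedding $\ell_2^s$ into $\ell_p^m$ with bounded distortion requires $m=\Omega(s^{p/2})$ when $p>2$ \cite{bdgjn,flm}. The corresponding restricted isometry property is studied in \cite{jhf,dlr}. We show that uniform success of \eqref{eq:est} forces this property. Splitting a measurement vector into a regular part and a few large coordinates is a familiar device for product processes \cite{men}, and we use a version with a sharp constant. Placing a large code in the range of a Lipschitz model follows \cite{kkp,ls}.

\subsection{Contributions}

\begin{itemize}
\item For generative priors, we find the fixed-signal and uniform thresholds of \eqref{eq:est}, and prove that Gaussian matrices are optimal among all matrices, including the leading constant (Theorems~\ref{thm:ach} and~\ref{thm:conv}).
\item For sparse priors, we show that Gaussian matrices have the same two thresholds (Theorem~\ref{thm:sg}). The best matrix for uniform recovery saves a factor of order exactly $(\log(n/s))^{q/2}$ (Theorem~\ref{thm:sa}).
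\item For comparison, we show that the guarantees of \cite{lgs} for the truncated matrix hold uniformly and under adversarial noise (Theorem~\ref{thm:trunc}). Omitting the truncation thus costs a power of $\log K$ for one signal, and a power of $K$ for all signals.
\end{itemize}

\subsection{Notation}

Throughout, $q\in\{1,2\}$ and $p=q+2$. For $z\sim\mathcal N(0,1)$, set
\[
\mu_j=\E|z|^j,\qquad \beta=\mu_p-\mu_q=q\mu_q,\qquad t_*=\sqrt{q/p},\qquad \kappa=\max_{t\ge0}(t^q-t^p)=t_*^q-t_*^p .
\]
Thus $(\beta,\kappa)=(\sqrt{2/\pi},\,2/\sqrt{27})$ for $q=1$, and $(\beta,\kappa)=(2,1/4)$ for $q=2$. We write
\[
Q(\bx,\bw)=\sum_{i=1}^m|\ba_i^T\bx|^q(\ba_i^T\bw)^2,
\]
so that $\hat\bx$ maximizes $Q(\bx,\cdot)$ over $\X$. Ties are broken by any fixed rule depending only on $(\bA,\by)$.

The unit sphere is $\calS^{n-1}$, its subset of $s$-sparse vectors is $\Sigma_s^n$, and $B_2^k(r)$ is the Euclidean ball of radius $r$. We put $\dist(\bw,\bx)=\min_\pm\|\bw\pm\bx\|_2$. For matrices, $\|\cdot\|$ is the spectral norm. A \emph{Gaussian matrix} has i.i.d.\ standard normal entries. Constants $c,C>0$ may change between occurrences. ``With high probability'' means with probability $1-o(1)$, and $O_P(\cdot)$ denotes boundedness in probability.

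\section{Untruncated Spectral Initialization with Generative Priors}

A \emph{generative prior with parameters $(k,L,r)$} is the closure $\X$ of the image of an $L$-Lipschitz map from a subset of $B_2^k(r)$ to $\calS^{n-1}$. This covers the normalized models of \cite{lgs}, whose $\tilde L$ is our $L$. We set $K=k\log(Lr)$ and consider any sequence of problems with $Lr\to\infty$. Define
\begin{equation}\label{eq:thr}
\mone=\frac{2K(2\log K)^{q/2}}{\beta},\qquad \mall=\frac{\kappa\,(2K)^{p/2}}{\beta}.
\end{equation}
Their values are as follows.
\begin{center}
\begin{tabular}{lcc}\toprule
Weights & $\mone$ & $\mall$\\\midrule
Amplitude ($q=1$) & $2\sqrt\pi\,K\sqrt{\log K}$ & $\sqrt{16\pi/27}\,K^{3/2}$\\
Intensity ($q=2$) & $2K\log K$ & $K^2/2$\\\bottomrule
\end{tabular}
\end{center}

We first show that Gaussian matrices succeed above these values. The proof is in Appendix~\ref{app:ach}.

\begin{theorem}\label{thm:ach}
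Let $\X$ be any generative prior with parameters $(k,L,r)$, let $\bA$ be Gaussian, and fix $\alpha>1$.
\begin{enumerate}
\item[(i)] If $m\ge\alpha\mone$, then for each fixed $\bx\in\X$, with high probability,
\begin{equation}\label{eq:corr}
\langle\hat\bx,\bx\rangle^2\ge1-\frac1\alpha-o(1).
\end{equation}
\item[(ii)] If $m\ge\alpha\mall$, then with high probability \eqref{eq:corr} holds for all $\bx\in\X$ simultaneously.
\end{enumerate}
\end{theorem}

Our main result, proved in Appendix~\ref{app:conv}, is that every matrix fails below them.

\begin{theorem}\label{thm:conv}
Suppose that $n/K\to\infty$. There is a finite generative prior $\X$ with parameters $(k,L,r)$ such that the following holds for each fixed $\alpha<1$ and every sequence of matrices $\bA\in\R^{m\times n}$, which may depend on $\X$.
\begin{enumerate}
\item[(i)] If $m\le\alpha\mone$, then $\langle\hat\bx,\bx\rangle=o(1)$ for all but a vanishing fraction of the signals $\bx\in\X$.
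\item[(ii)] If $m\le\alpha\mall$, then $\langle\hat\bx,\bx\rangle=o(1)$ for some $\bx\in\X$.
\end{enumerate}
\end{theorem}

By averaging, part (i) also applies to any distribution over matrices: some fixed signal is missed with high probability.

The thresholds have a simple informal explanation for Gaussian matrices. In expectation, the signal beats an orthogonal competitor by $\beta m$. However, the prior can contain a competitor with $(\ba_i^T\bw)^2\approx2K$ for any one row $i$, and this competitor gains $y_i^q(2K-y_i^2)$ on that row. For a fixed signal, the largest $y_i$ is about $\sqrt{2\log K}$, which gives $\mone$. A signal chosen after seeing $\bA$ can have $y_i=t\sqrt{2K}$ for any $t\le1$. The worst choice is $t=t_*$, which gives $\mall$. The difficulty in Theorem~\ref{thm:conv} is that correlations between rows can cancel part of this gain.

The same proof shows that no real sensing matrix removes the logarithm from the classical unconstrained method.

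\begin{corollary}\label{cor}
Let $\X=\calS^{n-1}$ with $n\to\infty$, and let $\bx$ be uniform on $\X$. For fixed $\alpha>0$ and any $\bA$ with $m\le\alpha n(2\log n)^{q/2}$, we have $\langle\hat\bx,\bx\rangle^2\le\alpha\mu_p+o(1)$ with high probability.
\end{corollary}

\section{Sparse Phase Retrieval}

Now let $\X=\Sigma_s^n$ with $n/s\to\infty$, and use $K=s\log(n/s)$ in \eqref{eq:thr}. For $q=1$, \eqref{eq:est} is the optimization problem behind the method \texttt{PRI-SPCA-NT} of \cite{lgs}.

\begin{theorem}\label{thm:sg}
Let $\bA$ be Gaussian. Both parts of Theorem~\ref{thm:ach} hold for $\X=\Sigma_s^n$. Conversely, fix $\alpha<1$.
\begin{enumerate}
\item[(i)] If $m\le\alpha\mone$ and $\bx$ is a fixed vector with $s$ entries equal to $\pm s^{-1/2}$, then $\langle\hat\bx,\bx\rangle=o(1)$ with high probability.
\item[(ii)] If $m\le\alpha\mall$, then with high probability some $\bx\in\Sigma_s^n$ has $\langle\hat\bx,\bx\rangle=o(1)$.
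\end{enumerate}
\end{theorem}

The competitors in this theorem are supported on the largest entries of a row. Bounding the entries therefore helps, and the next theorem determines by how much.

\begin{theorem}\label{thm:sa}
Suppose in addition that $s\to\infty$.
\begin{enumerate}
\item[(i)] Any matrix for which $\dist(\hat\bx,\bx)\le\frac12$ for all $\bx\in\Sigma_s^n$ has $m=\Omega(s^{p/2}\log(n/s))$.
\item[(ii)] For every $\epsilon>0$ there are constants $B,C$ with the following property. If $m\ge Cs^{p/2}\log(n/s)$ and the entries of $\bA$ are i.i.d.\ copies of $z\mathbf 1_{\{|z|\le B\}}$, then with high probability $\dist(\hat\bx,\bx)\le\epsilon$ for all $\bx\in\Sigma_s^n$.
\item[(iii)] If $\log(n/s)\le\sqrt s$ and $m=o(\mone)$, then for every matrix, a uniformly random $\bx\in\Sigma_s^n$ has $\dist(\hat\bx,\bx)>\frac12$ with high probability.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:sg} and~\ref{app:sa}. For amplitude weights, design lowers the uniform sample complexity from $(s\log(n/s))^{3/2}$ to $s^{3/2}\log(n/s)$, and no further.

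\section{Uniform Recovery with Truncation}

To attribute these costs to the missing truncation, we need a uniform guarantee for \eqref{eq:trunc}. Appendix~\ref{app:trunc} derives one from the tools used for Theorem~\ref{thm:ach}. It does not need the $\ell_\infty$ assumption on the noise made in \cite{lgs}.

\begin{theorem}\label{thm:trunc}
Let $\X$ be a sparse or generative prior as above, let $\bA$ be Gaussian, and fix $1\le l<u$ and $\epsilon>0$. There are $c_0,C>0$ such that, for $m\ge CK$, the following holds with probability $1-e^{-\Omega(m)}$. For every $\bx\in\X$ and every $\by=|\bA\bx|+\bm\eta$ with $\|\bm\eta\|_2\le c_0\sqrt m$, each maximizer $\bw$ of $\bw^T\bV\bw$ over $\X$ has $\dist(\bw,\bx)\le\epsilon$.
\end{theorem}

\section{Conclusion and Future Work}

No choice of sensing matrix makes the untruncated estimator sample-optimal, and for worst-case generative priors none improves on a Gaussian matrix to leading order. As in \cite{lgs}, our statements concern global maximizers and say nothing about the cost of computing them. We have not determined the optimal constants in Theorem~\ref{thm:sa}, or the optimal fixed-signal order when $\log(n/s)>\sqrt s$. Complex measurements and other exponents $q$ also remain open. In particular, Lemma~\ref{lem:scalar} is proved only for $q\in\{1,2\}$.

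\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{General Auxiliary Results}

We use the following standard facts.

\begin{lemma}[{\cite[Chapter 2]{at}}]\label{lem:gauss}
\begin{enumerate}
\item[(a)] (Concentration) If $f$ is $1$-Lipschitz and $\bz$ is a standard Gaussian vector, then $\bbP(f(\bz)\ge\E f(\bz)+t)\le e^{-t^2/2}$ for $t\ge0$.
\item[(b)] (Sudakov--Fernique) If $X,Y$ are bounded Gaussian processes with $\E X_i=\E Y_i$ and $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\sup X\le\E\sup Y$.
\item[(c)] (Slepian) If $X,Y$ are centered Gaussian vectors with unit variances and $\E X_iX_j\le\E Y_iY_j$ for all $i,j$, then $\max X$ stochastically dominates $\max Y$.
\end{enumerate}
\end{lemma}

The next inequality follows from the Hermite expansion.

\begin{lemma}[Gebelein]\label{lem:geb}
If $z,z'$ are jointly Gaussian standard normal variables with correlation $\rho$, then $|\mathrm{Cov}(f(z),f(z'))|\le|\rho|\,\mathrm{Var}f(z)$.
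\end{lemma}

\begin{lemma}[{Vapnik--Chervonenkis, see \cite[Theorem 5.1]{bbl}}]\label{lem:vc}
Suppose that a class $\mathcal E$ of sets has at most $\Pi$ distinct intersections with any $2N$ points. Let $P_N$ be the empirical measure of $N$ independent samples from $P$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies
\[
P_N(E)\ge P(E)-2\sqrt{P(E)\log(4\Pi/\delta)/N}.
\]
\end{lemma}

Finally, the function $F(\xi)=|\xi_1|^q\xi_2^2$ on $\R^2$ satisfies
\begin{equation}\label{eq:lip}
|F(\xi)-F(\xi')|\le C(|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.
\end{equation}
For a standard Gaussian vector $\ba$ and unit vectors $\bx,\bw$, decomposing $\bw$ along $\bx$ gives
\begin{equation}\label{eq:mean}
\E F(\ba^T\bx,\ba^T\bw)=\mu_q+\beta\langle\bx,\bw\rangle^2 .
\end{equation}

\section{Proof of Theorem \ref{thm:ach} (Guarantees for Gaussian Matrices)}\label{app:ach}

\subsection{Useful Lemmas}

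In this subsection $\bA$ is Gaussian and $\X\subseteq\calS^{n-1}$ is compact. We let $D\ge1$ satisfy $\E\sup_{\bw\in\X}|\bg^T\bw|\le\sqrt D$, where $\bg$ is a standard Gaussian vector.

\begin{lemma}\label{lem:split}
For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$.
\begin{enumerate}
\item[(a)] For every $\bw\in\X$ we can write $\bA\bw=\bb(\bw)+\be(\bw)$, where $\|\bb(\bw)\|_8^8\le210m$ and $\|\be(\bw)\|_2\le\sqrt D+t+2$.
\item[(b)] For a given Lipschitz function $f:\R^2\to\R$,
\[
\sup_{\bx,\bw\in\X}\Big|\sum_{i=1}^m f(\ba_i^T\bx,\ba_i^T\bw)-m\,\E f(\ba^T\bx,\ba^T\bw)\Big|\le C\,\mathrm{Lip}(f)\sqrt m\,(\sqrt D+t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal B=\{\bb:\|\bb\|_8^8\le210m\}$, with support function $h$. The largest Euclidean distance from a point of $\bA\X$ to $\mathcal B$ is the positive part of
\[
Z=\sup_{\bw\in\X,\ \bv\in\calS^{m-1}}\{\bv^T\bA\bw-h(\bv)\}.
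\]
For unit vectors, $\|\bv\bw^T-\bv'\bw'^T\|_F^2\le\|\bv-\bv'\|_2^2+\|\bw-\bw'\|_2^2$. We may therefore apply Lemma~\ref{lem:gauss}(b) with the process $\bg^T\bw+\bz^T\bv-h(\bv)$, where $\bz\in\R^m$ is an independent standard Gaussian vector. This bounds $\E Z$ by $\sqrt D$ plus the mean distance from $\bz$ to $\mathcal B$. Since $\mu_8=105$, that distance is zero with probability at least $1/2$, so its mean is at most $2$ by concentration. As $Z$ is $1$-Lipschitz in $\bA$, the claim follows.

(b) Assume $f(0)=0$, and add the point $(\bm0,\bm0)$ to the index set to handle the absolute value. Symmetrize with Gaussian multipliers, and then apply Lemma~\ref{lem:gauss}(b) conditionally on $\bA$. The expected supremum is at most
\[
C\,\mathrm{Lip}(f)\,\E\sup_{\bx,\bw}\sum_i(z_i\ba_i^T\bx+z_i'\ba_i^T\bw)\le 2C\,\mathrm{Lip}(f)\sqrt{mD}.
\]
The supremum is $\mathrm{Lip}(f)\sqrt{2m}$-Lipschitz in $\bA$, so concentration finishes the proof.
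\end{proof}

\begin{lemma}\label{lem:expand}
Let $D\to\infty$, with $m\ge1$ arbitrary. With high probability there are vectors $\be(\bw)$ with $\|\be(\bw)\|_2^2\le(1+o(1))D$ such that, uniformly over $\bx,\bw\in\X$,
\begin{equation}\label{eq:expall}
Q(\bx,\bw)=m(\mu_q+\beta\langle\bx,\bw\rangle^2)+\sum_i|e_i(\bx)|^qe_i(\bw)^2+o(m+D^{p/2}).
\end{equation}
For each fixed $\bx\in\X$, with high probability and uniformly over $\bw\in\X$,
\begin{equation}\label{eq:expone}
Q(\bx,\bw)=m(\mu_q+\beta\langle\bx,\bw\rangle^2)+\sum_iy_i^qe_i(\bw)^2+o(m+D\|\by\|_\infty^q).
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:split} with $t=D^{1/4}$. Put $\xi_i=(b_i(\bx),b_i(\bw))$ and $\zeta_i=(e_i(\bx),e_i(\bw))$, so that $\sum|\xi_i|^8=O(m)$ and $\sum|\zeta_i|^2=O(D)$. Apply \eqref{eq:lip} at the longer of $\xi_i,\zeta_i$. With Cauchy--Schwarz and $\max|\xi_i|=O(m^{1/8})$, this gives
\begin{align*}
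\Big|Q(\bx,\bw)-\sum_iF(\xi_i)-\sum_iF(\zeta_i)\Big|&\le C\sum_i\big(|\xi_i|^{p-1}|\zeta_i|+|\xi_i||\zeta_i|^{p-1}\big)\\
&\le C\sqrt{mD}+Cm^{1/8}D^{(p-1)/2}=o(m+D^{p/2}).
\end{align*}
For $R\ge1$, let $F_R(\xi)=\min(|\xi_1|,R)^q\min(|\xi_2|,R)^2$, which is Lipschitz. The eighth-moment bound shows that replacing $F$ by $F_R$ changes both $\sum F(\xi_i)$ and $m\,\E F$ by $O(mR^{-4})$. Replacing $F_R(\xi_i)$ by $F_R(\xi_i+\zeta_i)$ changes the sum by at most $C_R\sqrt{mD}$. Hence Lemma~\ref{lem:split}(b) and \eqref{eq:mean} give
\begin{equation}\label{eq:bulk}
\Big|\sum_iF(\xi_i)-m(\mu_q+\beta\langle\bx,\bw\rangle^2)\Big|\le CmR^{-4}+C_R\sqrt{mD}.
\end{equation}
Letting $R\to\infty$ slowly proves \eqref{eq:expall}.

For fixed $\bx$, take instead $\xi_i=(\ba_i^T\bx,b_i(\bw))$ and $\zeta_i=(0,e_i(\bw))$. Since $\|\by\|_8^8=O_P(m)$, \eqref{eq:bulk} still holds with $C=O_P(1)$. The cross term $2\sum y_i^qb_i(\bw)e_i(\bw)$ is $O_P(\sqrt{mD})$ by Cauchy--Schwarz. It remains to check that $\sqrt{mD}/(m+D\|\by\|_\infty^q)\to0$ in probability. This is clear along subsequences with $m$ bounded. Along those with $m\to\infty$, it follows from $\|\by\|_\infty\to\infty$ and the AM--GM inequality.
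\end{proof}

\subsection{Proof of Theorem \ref{thm:ach}}

For $\delta\le1$, the prior has a $\delta$-net of size at most $(3Lr/\delta)^k$. Bound the maximum of $|\bg^T\bw|$ on this net by the Gaussian maximal inequality, and the remainder by Dudley's entropy integral. For each fixed $\delta$ this gives $\E\sup_\X|\bg^T\bw|\le(1+C\delta+o(1))\sqrt{2K}$. We may therefore take $D=(2+o(1))K$.

(i) The inequality $Q(\bx,\hat\bx)\ge Q(\bx,\bx)$ and \eqref{eq:expone} give
\[
\beta m(1-\langle\hat\bx,\bx\rangle^2)\le(2+o(1))K\|\by\|_\infty^q+o(m).
\]
With high probability $\|\by\|_\infty\le\sqrt{2\log m}$. The function $(\log m)^{q/2}/m$ is decreasing for $m\ge3$, and $\log\mone\sim\log K$. Thus the right side is at most $(\beta/\alpha+o(1))m$.

(ii) Put $h=\|\be(\bx)\|_\infty$. By \eqref{eq:expall} and the definition of $\kappa$, every $\bx\in\X$ satisfies
\[
\beta m(1-\langle\hat\bx,\bx\rangle^2)\le(2+o(1))Kh^q-h^p+o(m)\le\kappa(2K)^{p/2}+o(m).
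\]
This is again at most $(\beta/\alpha+o(1))m$. \qed

\section{Proof of Theorem \ref{thm:conv} (Lower Bounds for Arbitrary Matrices)}\label{app:conv}

\subsection{Outline of the Proof}

Consider any nonzero matrix with $d$ columns, and delete its zero rows. Define
\[
\bu_i=\frac{\ba_i}{\|\ba_i\|_2},\qquad W=\sum_i\|\ba_i\|_2^p,\qquad \omega_i=\frac{\|\ba_i\|_2^p}{W},\qquad \bR=\sum_i\omega_i\bu_i\bu_i^T .
\]
The $\omega_i$ are probability weights, and $\tr\bR=1$. Let $\bu_0$ be a leading unit eigenvector of $\bR$. For $\bg\in\R^d$, put
\[
\bM_\bg=\sum_i\omega_i|\bu_i^T\bg|^q\bu_i\bu_i^T,\qquad \Lambda(\bg)=\max_{0\le j\le m}\bu_j^T\bM_\bg\bu_j\le\|\bM_\bg\|.
\]
Then $Q(\bg,\bh)=W\bh^T\bM_\bg\bh$.

Our prior will consist of $e^{(1-o(1))K}$ normalized Gaussian vectors. For $D$ slightly below $2K$, one of these vectors makes the form $\bh^T\bM_\bg\bh$ at least about $\tr\bM_\bg+D\|\bM_\bg\|$. The estimator therefore fails on signals in the set
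\begin{equation}\label{eq:bad}
E=\big\{\bg:\ \tr\bM_\bg+D\Lambda(\bg)>(1+\gamma)\,\bg^T\bM_\bg\bg\big\}.
\end{equation}
We bound the Gaussian measure of $E$ from below for every matrix. Lemma~\ref{lem:vc} then provides one prior that meets all these sets.

For uniform recovery, we shift the signal toward a row. When rows are correlated, the shift also enlarges other measurements, which favors the true signal. We compensate by shrinking the covariance of the signal in proportion to $\bR$. This is affordable because the optimal shift uses only a fraction $t_*^2\le1/2$ of the available entropy.

\subsection{Additional Lemmas}

\begin{lemma}\label{lem:typ}
Let $\bg$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] For $\epsilon>0$, we have $\bbP(\Lambda(\bg)<\epsilon^q\|\bR\|/2)\le2\epsilon$.
\item[(b)] For any $f$, we have $\mathrm{Var}\sum_i\omega_if(\bu_i^T\bg)\le\|\bR\|^{1/2}\,\mathrm{Var}f(z)$.
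\item[(c)] If $D\to\infty$ and $\|\bR\|\le(\log D)/D$, then with high probability
\[
\tr\bM_\bg=\mu_q+o(1),\qquad \bg^T\bM_\bg\bg=\mu_p+o(1),\qquad \Lambda(\bg)\ge(1-o(1))\frac{(2\log D)^{q/2}}m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio $\bu_0^T\bM_\bg\bu_0/\|\bR\|$ is an average of the numbers $|\bu_i^T\bg|^q$ with deterministic probability weights. By Markov's inequality, the indices with $|\bu_i^T\bg|\le\epsilon$ carry more than half of the weight with probability at most $2\epsilon$.

(b) Use Lemma~\ref{lem:geb} and $\sum_{i,j}\omega_i\omega_j|\bu_i^T\bu_j|\le(\tr\bR^2)^{1/2}\le\|\bR\|^{1/2}$.

(c) The first two claims follow from (b). Fix $\epsilon\in(0,1)$. The rows with $\omega_i\ge(1-\epsilon)/m$ have total weight at least $\epsilon$. For each $i$, the rows $j$ with $|\bu_i^T\bu_j|>\epsilon$ have total weight at most $\|\bR\|/\epsilon^2$. A greedy selection therefore finds at least $\epsilon^3D/\log D$ rows of weight at least $(1-\epsilon)/m$ whose pairwise correlations are at most $\epsilon$.

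Compare their measurements with $\sqrt\epsilon z_0+\sqrt{1-\epsilon}\,z_i$ using Slepian's inequality. With high probability one of these rows has $\bu_i^T\bg\ge(1-\epsilon)\sqrt{2\log D}$. Since $\Lambda(\bg)\ge\omega_i|\bu_i^T\bg|^q$ and $\epsilon$ is arbitrary, the last claim follows.
\end{proof}

The next inequality shows that shrinking the variance compensates for correlations between rows.

\begin{lemma}\label{lem:scalar}
Let $U$ be a bounded random variable with $\chi=\E U^2\le q+0.1$. Put $\sigma^2=1-0.3\chi$ and $X=t_*U+\sigma z$, where $z$ is standard normal and independent of $U$. Then
\[
\E\big[(1+U^2)|X|^q-|X|^p\big]\ge\kappa\,\E|U|^p-\beta .
\]
\end{lemma}

\begin{proof}
For $q=2$ we have $t_*^2=1/2$, and the left side equals
\[
\tfrac14\E U^4+\chi\big(\tfrac12-2\sigma^2\big)+\sigma^2-3\sigma^4=\tfrac14\E U^4-2+1.1\chi(1-\sigma^2).
\]
The last term is nonnegative.

For $q=1$, condition on $a=t_*U$, so that $U^2=3a^2$, and let $h(a)=\E|a+\sigma z|$. Two Gaussian integrations by parts give $\E|a+\sigma z|^3=(a^2+2\sigma^2)h(a)+\sigma^2ah'(a)$. The conditional expectation is therefore
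\[
2a^2h(a)-(2\sigma^2-1)h(a)-\sigma^2ah'(a).
\]
Here $h(0)=\beta\sigma$, $h'(0)=0$ and $0\le h''\le\beta/\sigma$. Hence $|a|\le h(a)\le\beta\sigma+\beta a^2/(2\sigma)$ and $ah'(a)\le\beta a^2/\sigma$. As $1/2\le\sigma^2\le1$, the conditional expectation is at least
\[
2|a|^3-\beta(2\sigma^2-1)-\tfrac32\beta a^2 .
\]
The mean of this expression is $\kappa\,\E|U|^3-\beta+0.1\beta\chi$.
\end{proof}

\begin{lemma}\label{lem:bad}
Fix $\beta'>\beta$, and let $P$ be the standard Gaussian measure on $\R^d$. There is $\gamma>0$ such that, as $D\to\infty$, the set \eqref{eq:bad} satisfies the following, uniformly over matrices.
\begin{enumerate}
\item[(i)] If $m\le D(2\log D)^{q/2}/\beta'$, then $P(E)=1-o(1)$.
\item[(ii)] If $m\le\kappa D^{p/2}/\beta'$, then $P(E)\ge e^{-D/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\|\bR\|>(\log D)/D$, then $D\Lambda(\bg)\to\infty$ in probability by Lemma~\ref{lem:typ}(a), whereas $\E\,\bg^T\bM_\bg\bg=\mu_p$. Otherwise Lemma~\ref{lem:typ}(c) applies, and it suffices to choose $\gamma$ with $\mu_q+\beta'>(1+\gamma)\mu_p$.

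(ii) For $0\le j\le m$, let $U_{ij}=\sqrt D\,\bu_i^T\bu_j$ and
\[
Z_j(\bg)=\sum_{i=1}^m\omega_i\big[(1+U_{ij}^2)|\bu_i^T\bg|^q-(1+\gamma)|\bu_i^T\bg|^p\big].
\]
Then $E=\bigcup_j\{Z_j>0\}$. We will use that $\bbP(Z>0)\ge(\E Z)^2/\E Z^2$ whenever $\E Z>0$.

\emph{Case 1: $D\|\bR\|>q+0.1$.} Since $\mu_p=(q+1)\mu_q$, under $P$ we have $\E Z_0\ge0.1\mu_q-\gamma\mu_p$. Also $\E Z_0^2=O(D^2)$. For small $\gamma$, this gives $P(E)\ge cD^{-2}$.

\emph{Case 2: $D\|\bR\|\le q+0.1$.} Draw an index $J$ with probabilities $\omega_j$ and an independent standard Gaussian vector $\bz$. Set
\begin{equation}\label{eq:tilt}
\bg=t_*\sqrt D\,\bu_J+\bC^{1/2}\bz,\qquad \bC=\bI-0.3D\bR\succ0 .
\end{equation}
For each $i$ we have $\chi_i:=\E U_{iJ}^2=D\bu_i^T\bR\bu_i\le q+0.1$. Moreover, $\bu_i^T\bg$ is $t_*U_{iJ}$ plus an independent centered Gaussian variable of variance $1-0.3\chi_i$. Thus Lemma~\ref{lem:scalar} applies to every row. Put
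\[
\Gamma=\sum_{i,j=1}^m\omega_i\omega_j|U_{ij}|^p\ge D^{p/2}\sum_i\omega_i^2\ge\frac{D^{p/2}}m\ge\frac{\beta'}\kappa .
\]
Since $\sum_i\omega_i\E|\bu_i^T\bg|^p\le8(\Gamma+3)$, we obtain
\[
\E Z_J(\bg)\ge\kappa\Gamma-\beta-8\gamma(\Gamma+3)\ge(\beta'-\beta)/2
\]
when $\gamma$ is small in terms of $\beta'$. Also $\E Z_J(\bg)^2=O(D^4)$, because $|U_{ij}|\le\sqrt D$. Hence there is an index $j$ such that the law $\nu$ of \eqref{eq:tilt} given $J=j$ has $\nu(E)\ge cD^{-4}$.

It remains to change measure. By convexity and $0.37>1/e$, we have $-\log(1-0.3\theta)\le\theta/2.1$ for $\theta\in[0,2.1]$. Since $\tr(D\bR)=D$, it follows that $-\log\det\bC\le D/2.1$. Using $\bC\preceq\bI$ and $t_*^2\le1/2$,
\[
\log\frac{d\nu}{dP}(\bg)=\frac{\|\bg\|_2^2-\|\bz\|_2^2-\log\det\bC}{2}\le\frac D4+\frac D{4.2}+t_*\sqrt D\,\bu_j^T\bC^{1/2}\bz .
\]
As $1/4+1/4.2<0.489$, the right side is at most $0.49D$ outside an event of $\nu$-probability $e^{-cD}$. Therefore $P(E)\ge e^{-0.49D}(cD^{-4}-e^{-cD})\ge e^{-D/2}$ for large $D$.
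\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

\textbf{Constructing the prior:} Let $d=\min(n,\lceil K^2\rceil)$, $N=\lfloor(Lr/4)^k\rfloor$ and $M=\lceil K^3\rceil$. Then $\log N=(1-o(1))K=o(d)$, and $m+1\le M$ in both parts of the theorem. Let $\mathcal E$ consist of all unions of at most $M$ sets of the form
\[
\Big\{\bg\in\R^d:\ \sum_{i=1}^M\sum_{j=0}^4\theta_{ij}|\bv_i^T\bg|^j>0\Big\},\qquad \theta_{ij}\in\R,\ \bv_i\in\R^d .
\]
On $T$ given points, the signs of the forms $\bv_i^T\bg$ take at most $(T+1)^{Md}$ patterns, by Sauer's lemma for halfspaces (count zero as positive). Once these signs are fixed, the sum at each point is linear in the tensors $\theta_{ij}\bv_i^{\otimes j}$, which have at most $5Md^4$ coordinates in total. So $\mathcal E$ has at most $(T+1)^{6M^2d^4}$ intersections with the points.

Draw $\bg_1,\dots,\bg_N$ independently from $P$. By Gaussian tail bounds and Lemma~\ref{lem:vc}, we can fix an outcome for which
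\begin{gather}
\|\bg_a\|_2^2=(1+o(1))d,\qquad \langle\bg_a,\bg_b\rangle=o(d)\qquad\text{uniformly over }a\ne b,\label{eq:code1}\\
P_N(E')\ge P(E')-\sqrt{P(E')K^{C}/N}\qquad\text{for all }E'\in\mathcal E.\label{eq:code2}
\end{gather}
Let $\bx_a=\bg_a/\|\bg_a\|_2$, padded with zeros to length $n$, and let $\X=\{\bx_1,\dots,\bx_N\}$.

By a volume bound, $B_2^k(r)$ contains points $\bz_1,\dots,\bz_N$ at mutual distances at least $4/L$. The map $\bz_a\mapsto\bx_a$ is $L$-Lipschitz, so $\X$ is a generative prior. It also has exactly the form used in \cite{lgs}: it is the normalized range, with $R_{\min}=1$, of the $L$-Lipschitz model $G(\bz)=\sum_a(2-L\|\bz-\bz_a\|_2)_+\bx_a$.

\textbf{Finding signals in $E$:} Only the first $d$ columns of $\bA$ matter. If they vanish, then $\hat\bx$ does not depend on $\bx$, and \eqref{eq:code1} gives the theorem. Otherwise apply the notation above to these columns.

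Take $D=2\zeta K$, with a constant $\zeta<1$ close enough to one that the relevant part of Lemma~\ref{lem:bad} applies for some $\beta'>\beta$. By \eqref{eq:code2}, every set in $\mathcal E$ of measure at least $e^{-D/2-o(K)}$ contains some $\bg_a$. Every set in $\mathcal E$ of measure $1-o(1)$ contains all but a vanishing fraction of them. Since $E\in\mathcal E$, it suffices to show that the estimator fails on $\bx_a$ whenever $\bg_a\in E$.

\textbf{Finding a competitor:} Let $\bg_a\in E$, and let $\bM=\bM_{\bg_a}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. For $\bh\sim P$, write $\bh^T\bM\bh=\sum_j\lambda_jz_j^2$ with independent standard normal $z_j$. The event $z_1^2\ge D+\sqrt D$ has probability $e^{-D/2-o(K)}$. Independently, Chebyshev's inequality shows that with probability at least $1/2$,
\[
\sum_{j\ge2}\lambda_jz_j^2\ge\tr\bM-\lambda_1-2\sqrt{\lambda_1\tr\bM}\ge(1-D^{-1/4})\tr\bM-(1+D^{1/4})\lambda_1 .
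\]
On both events, for large $D$,
\[
\bh^T\bM\bh\ge(1-D^{-1/4})(\tr\bM+D\lambda_1)>(1+\gamma/2)\,\bg_a^T\bM\bg_a .
\]
The set $\{\bh:\bh^T\bM\bh>(1+\gamma/2)\bg_a^T\bM\bg_a\}$ belongs to $\mathcal E$, so it contains some $\bg_b$. By \eqref{eq:code1}, $Q(\bx_a,\bx_b)>Q(\bx_a,\bx_a)$. Thus $\hat\bx\ne\bx_a$, and \eqref{eq:code1} gives $\langle\hat\bx,\bx_a\rangle=o(1)$. \qed

\subsection{Proof of Corollary \ref{cor}}

The case $\bA=\bm0$ is trivial. Otherwise write $\bx=\bg/\|\bg\|_2$ with $\bg$ standard Gaussian. Since $\bM_\bg\succeq\|\bM_\bg\|\hat\bx\hat\bx^T$,
\[
\langle\hat\bx,\bx\rangle^2\le\frac{\bg^T\bM_\bg\bg}{\|\bg\|_2^2\,\Lambda(\bg)} .
\]
If $\|\bR\|>(\log n)/n$, this tends to zero in probability by Lemma~\ref{lem:typ}(a). Otherwise apply Lemma~\ref{lem:typ}(c) with $D=n$. \qed

\section{Proof of Theorem \ref{thm:sg} (Sparse Priors with Gaussian Matrices)}\label{app:sg}

For a union of $N$ unit spheres of $s$-dimensional subspaces, Gaussian concentration gives
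\begin{equation}\label{eq:width}
\E\sup_\bw|\bg^T\bw|\le\sqrt s+\sqrt{2\log N}+C.
\end{equation}
Thus $D=(2+o(1))K$ is valid for $\Sigma_s^n$, and the proof of Theorem~\ref{thm:ach} applies unchanged.

For the converse, put $\tau=\sqrt{2\log(n/s)}$, so that $s\tau^2=2K$. Among $(1-o(1))n$ independent standard normal variables, the following hold with high probability:
\begin{itemize}
\item the $j$ largest squares sum to $j\tau^2+o(K)$, uniformly over $j\le s$;
\item at least $s$ of the variables lie in $[t_*\tau,t_*\tau+1]$.
\end{itemize}
The upper bound in the first statement follows from $n\,\E(z^2-\tau^2)_+=O(s)$. The other claims hold because, for fixed $t\in(0,1)$, the number of variables in $[t\tau,t\tau+1]$ is binomial with mean $s(n/s)^{1-t^2-o(1)}$.

\textbf{Part (i):} Let $S$ be the support of $\bx$, and put $Y=2K\|\by\|_\infty^q$. With high probability, $\beta m\le(\alpha+o(1))Y$. This is clear for bounded $m$, and follows from $\|\by\|_\infty\sim\sqrt{2\log m}$ when $m\to\infty$.

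For fixed $f\in[0,1)$, a vector $\bw\in\Sigma_s^n$ with $\langle\bx,\bw\rangle^2\ge f$ has at least $fs$ nonzero entries in $S$. There are at most $\exp((1-f+o(1))K)$ such supports. Apply \eqref{eq:expone} to the union of the corresponding spheres, for which \eqref{eq:width} allows $D=2(1-f+o(1))K$. Doing so on an arbitrarily fine finite grid of values $f$ gives, uniformly in $\bw$,
\begin{equation}\label{eq:sgup}
Q(\bx,\bw)\le m\mu_q+Y-(Y-\beta m)\langle\bx,\bw\rangle^2+o(Y).
\end{equation}

Now take the row with the largest $y_i$, keep its $s$ largest entries in magnitude outside $S$, and normalize to obtain $\bw^*$. The columns outside $S$ are independent of $\by$. Hence this row contributes $(1+o(1))Y$ to $Q(\bx,\bw^*)$. For the other rows, the variables $\ba_i^T\bw^*$ are i.i.d.\ standard normal and independent of $\by$, so these rows contribute $m\mu_q+o(Y)$. Comparison with \eqref{eq:sgup} forces $\langle\hat\bx,\bx\rangle=o(1)$.

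\textbf{Part (ii):} Using only $\ba_1$, choose a set $S$ of $s$ coordinates at which $\ba_1$ takes values in $[t_*\tau,t_*\tau+1]$. Let $\bx=s^{-1/2}\mathbf 1_S$, so that $y_1=(t_*+o(1))\sqrt{2K}$. The other rows are independent of $\bx$. By \eqref{eq:expone}, they contribute $m(\mu_q+\beta\langle\bx,\bw\rangle^2)+o(K^{p/2})$ to $Q(\bx,\bw)$, uniformly in $\bw$.

Suppose that $\bw\in\Sigma_s^n$ has $j$ nonzero entries in $S$, and put $\rho=\sqrt{j/s}\,\|\bw_S\|_2\ge|\langle\bx,\bw\rangle|$. Cauchy--Schwarz gives $\sqrt{1-j/s}\,\|\bw_{S^c}\|_2\le1-\rho$, and hence $|\ba_1^T\bw|\le\sqrt{2K}(t_*\rho+1-\rho+o(1))$. Therefore
\[
Q(\bx,\bw)\le m\mu_q+\psi(\rho)+o(K^{p/2}),\qquad \psi(\rho)=\beta m\rho^2+(2K)^{p/2}t_*^q(t_*\rho+1-\rho)^2 .
\]
The function $\psi$ is convex, and $\psi(0)-\psi(1)=\kappa(2K)^{p/2}-\beta m$. Thus
\[
\psi(\rho)\le\psi(0)-\rho(1-\alpha)\kappa(2K)^{p/2}.
\]
The normalized restriction of $\ba_1$ to its $s$ largest entries in magnitude attains at least $m\mu_q+\psi(0)-o(K^{p/2})$. So the maximizer has $\rho=o(1)$. \qed

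\section{Proof of Theorem \ref{thm:sa} (Sparse Priors with Arbitrary Matrices)}\label{app:sa}

\subsection{Useful Lemmas}

Write $Q^*(\bx)=\max_{\bw\in\Sigma_s^n}Q(\bx,\bw)$.

\begin{lemma}\label{lem:nec}
If $\bx\ne\bm0$ is $s$-sparse and $\dist(\hat\bx,\bx/\|\bx\|_2)\le\frac12$, then $Q^*(\bx)\le12\|\bA\bx\|_p^p/\|\bx\|_2^2$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\|\bx\|_2=1$. For a suitable sign, $\hat\bx\pm\bx$ splits into two $s$-sparse vectors whose norms sum to at most $1/\sqrt2$. The triangle inequality for the seminorm $Q(\bx,\cdot)^{1/2}$ gives $Q(\bx,\bx)^{1/2}\ge(1-1/\sqrt2)Q^*(\bx)^{1/2}$. Finally, $Q(\bx,\bx)=\|\bA\bx\|_p^p$ and $(1-1/\sqrt2)^{-2}<12$.
\end{proof}

\begin{lemma}\label{lem:col}
Let $\bB$ have columns $\bb_1,\dots,\bb_n$ and at most $\ell:=\lfloor\frac12\log_5(n/s)\rfloor$ rows. For any norm, put $M=\max_{\bw\in\Sigma_s^n}\|\bB\bw\|$. Then at most $\sqrt{ns}$ columns have $\|\bb_j\|>2M/\sqrt s$, and $\sum_j\|\bb_j\|^2\le8nM^2/s$.
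\end{lemma}

\begin{proof}
Call a column long if $\|\bb_j\|>2M/\sqrt s$. Group the long columns by direction, using a $\frac12$-net of the unit sphere of the norm with at most $5^\ell\le\sqrt{n/s}$ points. A norming functional $\phi$ of a net point satisfies $\phi(\bb_j)\ge\|\bb_j\|/2$ on its group. For any set $T$ of at most $s$ columns in one group,
\[
\sum_{j\in T}\|\bb_j\|^2\le4\sum_{j\in T}\phi(\bb_j)^2\le4M^2 .
\]
Thus each group has fewer than $s$ members and contributes at most $4M^2$ to the sum. The remaining columns contribute at most $4nM^2/s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sa}}

\textbf{Part (i), a restricted isometry property:} Clearly $\bA\ne\bm0$. Let $s'=\lfloor s/2\rfloor$, and scale $\bA$ so that $\max_{\Sigma_{s'}^n}\|\bA\bw\|_p=1$, with maximizer $\bw$. For $\bv\in\Sigma_{s'}^n$ and $\delta=1/30$, the vectors $\bv\pm\delta\bw$ are $s$-sparse and have norm at least $1/2$. The inequality $|a+b|^q+|a-b|^q\ge2|b|^q$ and Lemma~\ref{lem:nec} give
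\[
\delta^q\le\tfrac12\sum_\pm Q(\bv\pm\delta\bw,\bw)\le48(\|\bA\bv\|_p+\delta)^p .
\]
If $\|\bA\bv\|_p\le\delta$, this would give $1\le48\cdot16\,\delta^2<1$. Hence
\begin{equation}\label{eq:rip}
\tfrac1{30}\le\|\bA\bv\|_p\le1\qquad\text{for all }\bv\in\Sigma_{s'}^n .
\end{equation}

\textbf{Part (i), counting rows:} Rename $s'$ as $s$, which affects only constants. Split the rows into $\lceil m/\ell\rceil$ blocks $I$ of size at most $\ell$. Let $b_{Ij}$ be the $\ell_p$ norm of column $j$ of $\bA_I$. By \eqref{eq:rip}, $\sum_Ib_{Ij}^p\le1$ for each $j$. By Lemma~\ref{lem:col}, the set $T_I=\{j:b_{Ij}>2/\sqrt s\}$ has at most $\sqrt{ns}$ elements.

Let $\bv$ have a uniformly random support $S$ of size $s$, and independent entries $\pm s^{-1/2}$ on it. Averaging over the signs, the inequalities of Khintchine, Minkowski and H\"older give
\[
\E\big[\|\bA_I\bv\|_p^p\,\big|\,S\big]\le C\Big(\frac1s\sum_{j\in S}b_{Ij}^2\Big)^{p/2}\le Cs^{-p/2}+C\Big(\frac{|S\cap T_I|}s\Big)^{q/2}\frac1s\sum_{j\in S}b_{Ij}^p .
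\]
Conditionally on $j\in S$, the mean of $|S\cap T_I|/s$ is at most $1/s+\sqrt{s/n}$. Apply Jensen's inequality, using $q/2\le1$, and sum over the blocks. With \eqref{eq:rip}, this yields
\[
30^{-p}\le C\lceil m/\ell\rceil s^{-p/2}+C\big(1/s+\sqrt{s/n}\big)^{q/2}.
\]
The last term vanishes, so $m=\Omega(\ell s^{p/2})$.

\textbf{Part (ii):} Fix a small $\gamma>0$. Couple a row $\ba$ with the Gaussian vector $\bg$ from which it is obtained. For unit $\bw$, we have $\E((\ba-\bg)^T\bw)^4\le3\,\E z^4\mathbf 1_{\{|z|>B\}}$. By \eqref{eq:lip} and H\"older's inequality, we can therefore choose $B$ so that the mean of $X=F(\ba^T\bx,\ba^T\bw)$ is within $\gamma$ of \eqref{eq:mean} for all unit $\bx,\bw$.

For $\bx\in\Sigma_s^n$ we have $|\ba^T\bx|\le B\sqrt s$. Since $\ba$ is sub-Gaussian, for integers $j\ge2$,
\[
\E X^j\le(B\sqrt s)^{q(j-2)}\,\E\big[|\ba^T\bx|^{2q}|\ba^T\bw|^{2j}\big]\le j!\,C^j(B\sqrt s)^{q(j-2)} .
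\]
Bernstein's inequality gives $|Q(\bx,\bw)-m\E X|\le\gamma m$, except with probability $2\exp(-c_\gamma m/s^{q/2})$.

Take a $\gamma$-net of the sphere on each support of size $s$, with at most $\binom ns(3/\gamma)^s$ points in total. If $m\ge C_\gamma s^{p/2}\log(n/s)$, then with high probability the estimate holds for all pairs of net points. Taking $\bx=\bw$ and using the usual net bound for operator norms, we get $\|\bA\bv\|_p\le Cm^{1/p}\|\bv\|_2$ for all $s$-sparse $\bv$. Now \eqref{eq:lip} and H\"older's inequality extend the estimate from the net:
\[
|Q(\bx,\bw)/m-\mu_q-\beta\langle\bx,\bw\rangle^2|\le C\gamma\qquad\text{for all }\bx,\bw\in\Sigma_s^n .
\]
Thus $1-\langle\hat\bx,\bx\rangle^2\le2C\gamma/\beta$, which suffices for small $\gamma$.

\textbf{Part (iii):} Write $\bx=\bg/\|\bg\|_2$, where the support $S$ is uniform and $\bg$ is standard Gaussian on $S$. If the columns indexed by $S$ vanish, then $\by=\bm0$ and $\hat\bx$ is a fixed vector. This case contributes $o(1)$ to the probability of success.

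Otherwise use the notation of Appendix~\ref{app:conv} for these columns. We have $\|\bA\bg\|_p^p/\|\bg\|_2^2=O_P(W/s)$. By Lemma~\ref{lem:nec}, it suffices to show that $sQ^*(\bg)/W\to\infty$ in probability. Since $Q^*(\bg)\ge W\Lambda(\bg)$, Lemma~\ref{lem:typ}(a) handles the supports with $\|\bR\|>s^{-0.9}$.

For the other supports, $\omega_i\le\|\bR\|\le s^{-0.9}$ for all $i$. Define $\tau$ by $\bbP(|z|>\tau)=s^{-1/4}$, so that $\tau=\Theta(\sqrt{\log s})$. Let
\[
H=\{i:|\bu_i^T\bg|>\tau\},\qquad \theta_i=\frac{n\|(\ba_i)_S\|_2^2}{s\|\ba_i\|_2^2}.
\]
By Lemma~\ref{lem:typ}(b) and Chebyshev's inequality, $\sum_{i\in H}\omega_i\ge s^{-1/4}/2$ with high probability. Each $\theta_i$ has mean one over $S$, so $\sum_{i\in H}\theta_i=O_P(ms^{-1/4})$.

Any $\ell$ rows have total weight at most $s^{-0.4}$, because $\ell\le\sqrt s$. In particular $|H|>\ell$. Let $I$ consist of the $\ell$ indices in $H$ with the largest ratios $\omega_i/\theta_i$. Then
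\[
\frac{s^{-1/4}}4\le\sum_{i\in H\setminus I}\omega_i\le\Big(\min_{i\in I}\frac{\omega_i}{\theta_i}\Big)\sum_{i\in H}\theta_i ,
\]
so $\max_{i\in I}\theta_i/\omega_i=O_P(m)$. Apply Lemma~\ref{lem:col}, with the Euclidean norm, to the rows $|\ba_i^T\bg|^{q/2}\ba_i^T$ for $i\in I$. This gives
\[
Q^*(\bg)\ge\frac s{8n}\sum_{i\in I}|\ba_i^T\bg|^q\|\ba_i\|_2^2=\frac W8\sum_{i\in I}|\bu_i^T\bg|^q\,\frac{\omega_i}{\theta_i}\ge\frac{W\ell\tau^q}{O_P(m)} .
\]
Since $s\le K\le s^{3/2}$, we have $s\ell\tau^q=\Theta(\mone)$. The assumption $m=o(\mone)$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:trunc} (Uniform Recovery with Truncation)}\label{app:trunc}

Fix a small $\gamma>0$, put $c_0=\gamma^2$, and choose $\delta>0$ sufficiently small in terms of $\gamma$. Take $C$ large enough that $D\le\delta^2m$. We apply Lemma~\ref{lem:split} a bounded number of times with $t=\delta\sqrt m$, so the total failure probability is $e^{-\Omega(m)}$. All estimates below are uniform in $\bx,\bw,\bm\eta$, with implied constants depending only on $l,u$.

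Lemma~\ref{lem:split}(b) with $f(\xi)=|\xi_1|$ gives $|\lambda-1|\le\gamma$. The weights $T_i=y_i\mathbf 1_{\{l\lambda<y_i<u\lambda\}}$ therefore lie in $[0,2u]$. Let $T:\R\to[0,u]$ be a Lipschitz function that equals $|a|\mathbf 1_{\{l<|a|<u\}}$ unless $|a|$ is within $\gamma$ of $l$ or $u$.

We have $|T_i-T(\ba_i^T\bx)|\le\gamma$ except in two cases. The first is $|\eta_i|>\gamma$, which occurs for at most $\gamma^2m$ indices. The second is that $|\ba_i^T\bx|$ lies within $(u+1)\gamma$ of $l$ or $u$. This occurs for $O(\gamma m)$ indices, by Lemma~\ref{lem:split}(b) applied to a Lipschitz majorant of the indicator. Hence $\sum_i(T_i-T(\ba_i^T\bx))^2=O(\gamma m)$.

Lemma~\ref{lem:split}(a) gives $\sum_ib_i(\bw)^4=O(m)$ and $\|\be(\bw)\|_2=O(\delta\sqrt m)$. Using these bounds with Cauchy--Schwarz, and then Lemma~\ref{lem:split}(b), we obtain
\begin{align*}
m\,\bw^T\bV\bw&=\sum_iT(\ba_i^T\bx)\,b_i(\bw)^2+O(\sqrt\gamma\,m)\\
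&=\sum_iT(\ba_i^T\bx)\min\{b_i(\bw)^2,1/\gamma\}+O(\sqrt\gamma\,m)\\
&=\sum_iT(\ba_i^T\bx)\min\{(\ba_i^T\bw)^2,1/\gamma\}+O(\sqrt\gamma\,m)\\
&=m\big(\gamma_0+\beta_0\langle\bx,\bw\rangle^2\big)+O(\sqrt\gamma\,m).
\end{align*}
Here $\gamma_0=\E|z|\mathbf 1_{\{l<|z|<u\}}$ and $\beta_0=\E(|z|^3-|z|)\mathbf 1_{\{l<|z|<u\}}$, which is positive because $l\ge1$. Comparing a maximizer $\bw$ with $\bx$ gives $1-\langle\bx,\bw\rangle^2=O(\sqrt\gamma)$. Choosing $\gamma$ small in terms of $\epsilon$ proves the theorem. \qed

\end{document}
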